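# The Reward-Penalty-Selection Problem Beyond Bounded Tree-Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heller, Küfer and Krumke solved the *Reward-Penalty-Selection Problem (RPSP)* in polynomial time for singleton reward sets and connection graphs of bounded tree-width. We introduce the *relaxed tree-width*, which is at most the tree-width plus one and can be 1 on graphs of arbitrarily large tree-width. We solve the RPSP in polynomial time whenever this parameter is bounded, for arbitrary reward and penalty sets with nonnegative weights and without a given decomposition. This is the exact limit for classes of connection graphs closed under topological minors that preserve the kind (player or set) of every node: unless FPT = W[1], the RPSP is polynomial on such a class if and only if its relaxed tree-width is bounded. The proof combines a grid theorem for the new parameter with a reduction from the Clique Problem that uses electrical networks.

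## 1 Introduction

The RPSP was proposed in [11] as a model for winner determination in combinatorial exchanges. It combines the Hitting Set Problem and the Set Cover Problem. In its hard version, which is the one studied here, a selection of players earns a reward for each reward set that it hits and pays a penalty for each penalty set that it covers. The problem is NP-hard, but it can be solved in time $2^{O(k^3)}n+n^{O(k)}$ if all reward sets are singletons and the reduced connection graph has tree-width $k$ (cf. [11, Theorem 3.9]). We ask how far the assumption on the tree-width can be weakened.

The RPSP is a case of weighted MaxSAT, for which more is known. Bounded tree-width gives fixed-parameter tractability for arbitrary sets (cf. [19]). Polynomial algorithms exist for β-acyclic instances [1], for bounded nest-set width [6, 14] and, given a decomposition, for bounded mim-width [19] or point-width [2]. All these conditions imply bounded β-hypertree width (cf. [2, 14]), so they all fail on large walls. Hence, on a class closed under subgraphs, none of them reaches beyond bounded tree-width. Other results exploit the parity of cycles, as for balanced matrices [4] and for independent sets in graphs of bounded odd-cycle-packing tree-width [3]. These conditions are not preserved when paths are shortened.

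Some walls are easy regardless of parity. If each player lies in at most two sets, the RPSP is a matching problem. The relaxed tree-width lets a dynamic program use this fact in every bag. A bag may hold any number of set nodes free of charge, provided that no adjacent bag contains more than two of them. The definition follows the spirit of hybrid parameters such as $\mathcal H$-tree-width [9] and bipartite tree-width [13]. Our algorithm extends the tree-width theorem of [11], although it does not subsume the other results above.

Our main result is that no further extension is possible on classes closed under kind-preserving topological minors, unless FPT = W[1]. The critical case is a planar instance in which all players of degree three lie on the outer face. Its interior is a pure matching problem, so the usual crossing gadgets are not available. We let the interior simulate a resistor network, in which currents entering through different parts of the boundary interact in a prescribed way.

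Section 2 contains the definitions and states the results. Section 3 gives the algorithm and the hardness proof. Section 4 characterizes the classes of bounded relaxed tree-width, which completes the classification. Section 5 lists open questions.

## 2 Problem Definition and Complexity Results

**Definition 2.1 (RPSP).** We are given a set $N$ of players, reward sets $A_i\subseteq N$ with weights $a_i\in\mathbb Q_{\ge0}$, and penalty sets $B_j\subseteq N$ with weights $b_j\in\mathbb Q_{\ge0}$. All these sets are nonempty. The task is to find a selection $S\subseteq N$ maximizing
$$\sum_{i:\,A_i\cap S\neq\emptyset}a_i-\sum_{j:\,B_j\subseteq S}b_j .$$

A player *satisfies* a reward set containing it if it is chosen, and a penalty set containing it if it is not chosen. The task is then to minimize the total weight of the unsatisfied sets. We regard the weight of an unsatisfied singleton as a cost of its player.

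The *(reduced) connection graph* $G$ is bipartite. It has a node for each player and for each set of size at least two, and its edges are given by membership. We write $n=|V(G)|$. For $K\subseteq V(G)$, we write $\partial K$ for the set of nodes outside $K$ that have a neighbor in $K$.

**Definition 2.2 (Relaxed tree-width).** A *relaxed tree decomposition* of $G$ is a tree decomposition with bags $X_i$, together with sets $F_i\subseteq X_i$ of *free* nodes, such that

- every free node is a set node, and
- $|F_i\cap X_j|\le2$ whenever $i$ and $j$ are adjacent in the tree.

Its width is $\max_i|X_i\setminus F_i|$. The least possible width is denoted by $\operatorname{rtw}(G)$.

Taking all $F_i$ empty shows $\operatorname{rtw}(G)\le\operatorname{tw}(G)+1$. If every player has degree at most two, then $\operatorname{rtw}(G)\le1$. To see this, put all set nodes into one bag, attach a bag for each player and its neighbors, and declare all set nodes free. This example includes subdivisions of all graphs.

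**Theorem 2.3 (Bounded relaxed tree-width).** *An RPSP instance $I$ with $\operatorname{rtw}(G)\le k$, where $k\ge1$, can be solved in time $n^{O(k)}|I|^{O(1)}$. The reward and penalty sets are arbitrary, and no decomposition has to be given.*

We say that $G$ *contains* a connection graph $H$ if a subgraph of $G$ is a subdivision of $H$ in which every node of $H$ keeps its kind. A class is *closed* if it includes every graph contained in one of its members. For example, the graphs of tree-width at most $k$ form a closed class. We need two classes of planar connection graphs of maximum degree at most three:

- $\mathcal P_1$ consists of those in which all nodes of degree three are players.
- $\mathcal P_2$ consists of those that can be drawn with all players of degree three on the outer face.

**Theorem 2.4 (Dichotomy).** *A closed class $\mathcal G$ has bounded relaxed tree-width if and only if $\mathcal P_1\not\subseteq\mathcal G$ and $\mathcal P_2\not\subseteq\mathcal G$. In this case the RPSP with connection graphs in $\mathcal G$ is solvable in polynomial time. Otherwise it is not solvable in polynomial time unless FPT = W[1], even for singleton reward sets and integer weights written in unary.*

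## 3 Problem Variants

### 3.1 Arbitrary Sets, Bounded Relaxed Tree-Width

We first assume that a rooted relaxed tree decomposition of width $k$ with at most $n+1$ bags is given. Afterwards we show how to find one.

#### 3.1.1 Table Entries

Let $U_i$ be the intersection of $X_i$ with the parent bag, or $\emptyset$ at the root. Then $|U_i|\le k+2$. Let $V_i$ consist of the nodes outside $U_i$ that occur in the subtree of $i$. We have $\partial V_i\subseteq U_i$.

Let $\sigma$ be a selection among the players of $U_i$, and let $R$ be a collection of set nodes of $U_i$. Consider the extensions of $\sigma$ to $V_i$ in which every set of $R$ is satisfied by a player of $V_i$. We define $C_i(\sigma,R)$ as the minimum, over these extensions, of the cost of the players in $V_i$ plus the weight of the unsatisfied sets in $V_i$. It is $\infty$ if there is no such extension. The entries are nondecreasing in $R$, and the root entry is the optimum.

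Suppose $\sigma$ has been extended to the players of $X_i$. A set node is *pending* in either of two cases:

- it lies in $R$ and is not satisfied by a player of $X_i\setminus U_i$;
- it lies in $X_i\setminus U_i$ and is not satisfied by a player of $X_i$.

A *plan* treats each pending set in one of two ways. It *delegates* the set to a child $j$ whose set $U_j$ contains it, or it *pays* its weight. Paying is not allowed for sets in $R$. If $R_j$ denotes the sets delegated to $j$, the value of the plan is
$$\text{cost of the players in }X_i\setminus U_i\;+\;\text{paid weights}\;+\;\sum_jC_j(\sigma|_{U_j},R_j).$$

**Lemma 3.1.** *The entry $C_i(\sigma,R)$ is the least value of a plan, taken over all extensions of $\sigma$ to $X_i$.*

*Proof.* The set $V_i$ is the disjoint union of $X_i\setminus U_i$ and the sets $V_j$ of the children, and $\partial V_j\subseteq U_j$. Given a plan, optimal selections for the children therefore combine to a feasible selection. Since weights are nonnegative, its cost is at most the value of the plan.

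Conversely, take an optimal selection. Delegate each pending set to a child $j$ such that a player of $V_j$ satisfies it, if there is one. The remaining pending sets are unsatisfied and not in $R$, and we pay for them. This plan has value at most $C_i(\sigma,R)$. ∎

#### 3.1.2 Free Nodes

We enumerate the extension of $\sigma$ and the treatment of the pending sets that are not free. This concerns at most $k$ nodes, so there are at most $(n+2)^k$ cases.

**Lemma 3.2.** *In each case, an optimal treatment of the free pending sets can be found by one minimum cost matching computation.*

*Proof.* We discard the case if the sets delegated so far make the entry of some child infinite. Otherwise we build a multigraph in which the free pending sets must be matched, while all auxiliary nodes may stay unmatched. Each such set outside $R$ receives a pendant edge whose cost is its weight.

A child can receive at most two free pending sets. If it can receive only one, we give that set a pendant edge whose cost is the resulting increase of the child's entry. If it can receive two sets $u,v$, let $c_u,c_v,c_{uv}$ be the increases caused by delegating $u$, $v$ or both.

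- If $c_{uv}\le c_u+c_v$, add an edge $uv$ of cost $c_{uv}$, and pendant edges at $u$ and $v$ of costs $c_u$ and $c_v$.
- If $c_{uv}>c_u+c_v$, add a node $w$ with edges $uw$ and $vw$ of costs $c_u$ and $c_v$. Add also a pendant edge at $v$ of cost $c_{uv}-c_u>c_v$.

Edges of infinite cost are omitted. In both gadgets, the cheapest matching that covers exactly a given subset of $\{u,v\}$ costs exactly the corresponding increase. Thus a cheapest matching covering all free pending sets gives an optimal plan. It can be computed in polynomial time (cf. [8]). ∎

#### 3.1.3 Finding a Decomposition

Let $S\subseteq V(G)$. A *$c$-split* of $S$ is a pair $(X,F)$ of disjoint node sets, where $|X|\le c$ and $F$ consists of set nodes, such that every component of $G-(X\cup F)$ has at most two neighbors in $F$ and contains at most $|S|/2$ nodes of $S$.

We use two standard facts. First, every tree decomposition has a *central* bag for $S$, whose removal leaves only components with at most $|S|/2$ nodes of $S$. The neighbors of each such component all lie in one adjacent bag.

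Second, every graph has a *Tutte decomposition*, computable in polynomial time (cf. [12]; we triangulate the cycles). This is a tree decomposition in which adjacent bags share at most two nodes and every bag $Y$ with $|Y|>3$ is *inseparable*. That is, after the deletion of any set $D$ of at most two nodes, $Y\setminus D$ lies in one component.

**Lemma 3.3.** *If $\operatorname{rtw}(G)\le k$, then every $S$ has a $k$-split, and a $(k+3)$-split can be found in time $n^{k+O(1)}$.*

*Proof.* A central bag of a relaxed tree decomposition gives a $k$-split $(X,F)$. Let $Y$ be a central bag of a Tutte decomposition of $G-X$. If $|Y|\le3$, then $(X\cup Y,\emptyset)$ is a $(k+3)$-split. If $Y$ contains no player, then $(X,Y)$ is a $k$-split.

Otherwise $Y$ is inseparable and contains a player. This player lies in a component $K$ of $G-(X\cup F)$. Put $D=\partial K\cap F$. Then $|D|\le2$, so $Y\subseteq K\cup D$. Every component of $G-(X\cup D)$ other than $K$ avoids $Y$. Hence $(X\cup D,\emptyset)$ is a $(k+2)$-split.

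It thus suffices to try all sets $X$ of size at most $k+3$, each with $F=\emptyset$ and with $F=Y$. ∎

The next lemma adapts the tree-width recursion of Robertson and Seymour (cf. [17]).

**Lemma 3.4.** *If every $S$ has a $c$-split, then $G$ has a relaxed tree decomposition of width at most $3c+6$ with at most $n+1$ bags. It can be built in polynomial time from at most $n$ such splits.*

*Proof.* For a connected set $K$ with $|\partial K|\le2c+5$, we construct a decomposition of $G[K\cup\partial K]$ in whose root bag all nodes of $\partial K$ are present and not free.

Pick $v\in K$, put $S=\partial K\cup\{v\}$, and take a $c$-split $(X,F)$ of $S$. The root bag is $S\cup((X\cup F)\cap K)$, with free nodes $(F\cap K)\setminus S$. At most $3c+6$ of its nodes are not free.

A component $K'$ of the rest of $K$ lies in a component $M$ of $G-(X\cup F)$, and $\partial K'\subseteq\partial M\cup(S\cap M)$. Hence $|\partial K'|\le(c+2)+(c+3)$, and $\partial K'$ contains at most two free nodes. We recurse on every $K'$ and attach the results to the root bag.

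Finally, we apply this to each component of $G$ and join the results by an empty bag. Every call uses a different node $v$, so there are at most $n$ calls. ∎

*Proof of Theorem 2.3.* Lemmas 3.3 and 3.4 give a decomposition of width at most $3k+15$. If $k$ is unknown, we try $k=1,2,\dots$ in turn. Lemmas 3.1 and 3.2 fill all tables with $n^{O(k)}$ matching computations. Finite entries are sums of input weights, so their encoding length is polynomial. Backtracking gives an optimal selection. ∎

### 3.2 Reward Singletons, Players of Degree Three on the Outer Face

We now prove hardness for $\mathcal P_2$, by way of a flow problem.

**Definition 3.5 (Rim Flow Problem).** We are given a plane digraph, an integer $\Delta\ge3$ and a set of *open* nodes. Every arc is of one of two types.

- An *inner arc* carries an integer $y\in[-\Delta,\Delta]$ at cost $wy^2$, for a given integer $w\ge0$.
- A *rim arc* lies on the outer face and carries an integer $y\in[0,\Delta]$ at cost $g(y)$, for a given, arbitrary integer table $g$.

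Flow is conserved at all nodes that are not open. All numbers are written in unary. The question is whether some flow has cost at most $0$.

We recall Thomson's principle. Consider a connected graph with conductances $\gamma_e>0$ and weighted Laplacian $L$, and let $L\pi=d$. Among all real flows $y$ with supply vector $d$, the energy $\sum_ey_e^2/\gamma_e$ is minimized by $y_{uv}=\gamma_{uv}(\pi_u-\pi_v)$. The minimum is $d^\top\pi$.

The next lemma shows that supplies on disjoint parts of the boundary can interact arbitrarily. It uses the relation between disjoint paths and nonzero minors that is familiar from circular planar networks (cf. [5]).

**Lemma 3.6.** *Let $M$ be a symmetric integer $r\times r$ matrix. Take a square grid whose top row consists of consecutive intervals $I_1,\dots,I_r$ with $|I_j|=2^j$. One can compute positive integer conductances, an integer $\mu\ge1$ and integer vectors $\pi_1,\dots,\pi_r$ such that $d_j=L\pi_j$ is supported on $I_j$ and $d_j^\top\pi_i=\mu^2M_{ij}$ for all $i\ne j$.*

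*Proof.* For $j\ge2$ put $P_j=I_1\cup\dots\cup I_{j-1}$, and let $Q_j$ consist of the first $|P_j|$ nodes of $I_j$. Let $L_j$ arise from $L$ by deleting the rows $P_j$ and the columns $Q_j$. We claim that $\det L_j$ is a nonzero polynomial in the conductances.

Join $P_j$ to $Q_j$ by $|P_j|$ disjoint nested paths, and extend these to a spanning forest with one path in each tree. Give the forest edges conductance $1$ and all other edges conductance $0$. Suppose that $\pi$ vanishes on $Q_j$ and $L\pi$ vanishes outside $P_j$. The entries of $L\pi$ sum to zero on each tree, and each tree has just one node in $P_j$. Hence $L\pi=0$. So $\pi$ is constant on each tree, and therefore zero. This proves the claim.

By enumeration we find positive integer conductances for which all $L_j$ are nonsingular. We now choose nonzero rational vectors $d_j$ with sum zero and support in $I_j$, one after the other, together with rational solutions of $L\pi_j=d_j$. The vector $d_1$ is arbitrary.

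For $j\ge2$, the vectors $\mathbf 1,\pi_1,\dots,\pi_{j-1}$ are linearly independent on $I_j$. Indeed, suppose that $\pi=\alpha_0\mathbf 1+\sum_{i<j}\alpha_i\pi_i$ vanishes on $I_j$. Then $L\pi=\sum_{i<j}\alpha_id_i$ vanishes outside $P_j$, so $\pi=0$ because $L_j$ is nonsingular. Since the $d_i$ are nonzero and have disjoint supports, all coefficients are zero.

Consequently, the $j$ equations $d_j^\top\mathbf 1=0$ and $d_j^\top\pi_i=M_{ij}$ for $i<j$ have a nonzero solution in the $2^j>j$ unknowns. By the symmetry of $L$, also $d_i^\top\pi_j=M_{ij}$. Finally, multiply all vectors by a common denominator $\mu$. ∎

**Lemma 3.7.** *Given a graph $H$ with $\nu$ nodes and an integer $q\ge2$, one can construct in time $f(q)\nu^{O(1)}$, for a computable function $f$, an instance of the Rim Flow Problem that has a flow of cost at most $0$ if and only if $H$ has a clique of size $q$.*

*Proof.* We begin with a standard encoding by Sidon sets. Let $V(H)=\{1,\dots,\nu\}$ and $s(a)=a+2\nu a^2$. The sum $s(a)+s(b)$ determines $a+b$ and $a^2+b^2$, and hence $\{a,b\}$.

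Take variables $z_1,\dots,z_q$, each with the list of values $\{s(a):a\in V(H)\}$. For $i<j$ take a variable $z_{ij}$ with the list $\{s(a)+s(b):ab\in E(H)\}$. Then $H$ has a $q$-clique if and only if
$$\Phi(z)=\sum_{i<j}(z_i+z_j-z_{ij})^2$$
vanishes for some choice of values from the lists.

Rename the variables $z_1,\dots,z_r$ and write $\Phi(z)=z^\top Mz$. The matrix $M$ depends only on $q$, and so do all data obtained from Lemma 3.6. Orient the grid edges arbitrarily and make them inner arcs of cost $y^2/\gamma_e$. For integer $z$ and supply vector $\sum_iz_id_i$, the flow of minimum energy is integral. Its energy is
$$\mu^2\Phi(z)+\sum_i\eta_iz_i^2,\qquad\text{where }\eta_i=d_i^\top\pi_i-\mu^2M_{ii}.\tag{1}$$
Fix an integer $\Omega>(2s(\nu))^2\sum_i|\eta_i|$.

It remains to generate the supply $z_id_i$. Let $v_1,\dots,v_\ell$ be the nodes of $I_i$. Above them draw a directed path with rim arcs $e_0,\dots,e_\ell$ and with two open end nodes. Join the common node of $e_{t-1}$ and $e_t$ to $v_t$ by an inner arc. If $e_t$ carries $y_t$, this inner arc carries $y_{t-1}-y_t$. The $r$ paths lie side by side on the outer face.

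Choose positive integers $m_0,\dots,m_\ell$, depending only on $q$, with $m_{t-1}-m_t=d_i(v_t)$. For each $t\ge1$ we charge $\Omega$ times
$$(m_ty_{t-1}-m_{t-1}y_t)^2=m_{t-1}m_t(y_{t-1}-y_t)^2+m_t(m_t-m_{t-1})y_{t-1}^2+m_{t-1}(m_{t-1}-m_t)y_t^2.\tag{2}$$
This is permitted, since the first term on the right is a cost of the inner arc and the other two are costs of rim arcs. On $e_0$ we additionally charge $-\eta_iz_i^2$ if $y_0=m_0z_i$ for a value $z_i$ from its list, and $\Omega$ otherwise.

A flow has positive cost if some $y_0$ violates its list or some square (2) is nonzero. In every other flow we have $y_t=m_tz_i$ along the $i$-th path, so the grid receives the supply $\sum_iz_id_i$. By (1), the total cost is then at least $\mu^2\Phi(z)$.

For every $z$ from the lists, this cost is attained by an integral flow with values bounded by $f'(q)\nu^3$, for a computable $f'$. We take this bound as $\Delta$ and multiply all costs by $\prod_e\gamma_e$ to make them integral. ∎

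**Lemma 3.8.** *The Rim Flow Problem reduces in polynomial time to the RPSP with singleton reward sets, unary integer weights and connection graph in $\mathcal P_2$.*

*Proof.* We apply four replacements, each of which preserves planarity. Additive constants in the cost are moved into the threshold.

*Rim arcs.* Write $g(y)=g(0)+\sum_{j=0}^{\Delta-1}\delta_j\max(0,y-j)$, and replace the arc by $\Delta$ arcs in series, one for each term of the sum. The arc with $j=0$ has linear cost and keeps $y$ in $[0,\Delta]$. The arcs with $\delta_j\ge0$ have convex cost.

Replace each remaining arc by two parallel arcs. The one next to the outer face is a *switch*. It carries $s\Delta$ units at cost $s\delta_j(\Delta-j)$, where $s\in\{0,1\}$. The other carries $y'\in[-\Delta,\Delta]$ at the convex cost $\delta_j\min(0,y')$. A total flow $y\in[0,\Delta]$ costs $0$ with $s=0$ and $\delta_j(y-j)$ with $s=1$. The minimum is $\delta_j\max(0,y-j)$, as required.

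*Unit arcs.* Replace each arc with convex cost by parallel arcs of capacity one, in one or both directions according to its range. Their costs are the marginal costs. By convexity this does not change the least cost of any net flow. Each unit arc is a binary variable.

Replace each switch by a row of $2\Delta$ binary variables along the outer face, and require consecutive variables to be equal. The first $\Delta$ act as unit arcs leaving the tail of the switch, and the others as unit arcs entering its head. One of them bears the cost of the switch.

*Nodes.* Open nodes impose no constraint. Replace every other node, with $d$ incident unit arcs, by $d$ concentric clockwise cycles crossed by $d$ spokes. Each spoke continues one of the incident arcs, in the direction of that arc, and extends to the innermost cycle. All new arcs have capacity one and cost zero.

This gadget forces inflow to equal outflow. Conversely, it can route every balanced choice of incident arcs on node-disjoint paths. Repeatedly take a chosen entering arc whose clockwise successor among the remaining chosen arcs is a leaving arc, and join the $i$-th such pair along the $i$-th cycle from the outside.

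At a node of degree four the two entering arcs are consecutive. So we can split it into two nodes of degree three joined by a unit arc, and node-disjoint paths remain feasible. Every conservation constraint now reads $x+x'+(1-x'')=1$. An equality in a switch reads $x+(1-x')=1$.

*Sets.* Replace every term $1-x$ by a new variable $\bar x$, and add the constraint $x+\bar x=1$. This only subdivides an edge of the incidence graph. All constraints now have the form $\sum_{v\in B}x_v=1$ with $|B|\in\{2,3\}$, and the objective is a linear function $\sum_v\lambda_vx_v$. The variables of the switches occur in at most three constraints and lie on the outer face. All other variables occur in at most two constraints. So the incidence graph belongs to $\mathcal P_2$. Variables that occur in no constraint are fixed at their best value.

The variables become players, where $x_v=1$ means that $v$ is *not* chosen. Let $\Lambda=1+\sum_v|\lambda_v|$. Every constraint $B$ becomes a penalty set of weight $2\Lambda$. The singleton $\{v\}$ receives the reward $\lambda_v+\Lambda\deg(v)>0$. Up to a constant, the weight of the unsatisfied sets is
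$$\sum_v\lambda_vx_v+\Lambda\sum_B\Bigl(\sum_{v\in B}x_v-1+2\cdot[\,x_v=0\text{ for all }v\in B\,]\Bigr).$$
The term for $B$ is $0$ if its constraint holds and at least $1$ otherwise. The constraints are feasible, as the zero flow shows. Hence every optimal selection satisfies them and corresponds to an optimal flow. ∎

The Clique Problem is W[1]-complete (cf. [7]), so Lemmas 3.7 and 3.8 give the following theorem.

**Theorem 3.9 (Complexity on $\mathcal P_2$).** *Unless FPT = W[1], the RPSP with connection graphs in $\mathcal P_2$ is not solvable in polynomial time, even for singleton reward sets and unary integer weights.* ∎

## 4 A Graph Theoretical Characterization

### 4.1 Crowned Walls

Take the $3h\times3h$ grid. Delete all horizontal edges of the top row, and delete every second horizontal edge of the other rows in the usual brick pattern. Add nodes $p_1,\dots,p_h$, called the *crown*, and join $p_i$ to the top nodes of the columns $3i-2$, $3i-1$ and $3i$. The resulting graph $J_h$ is planar and has maximum degree three. A *crowned $h$-wall* in $G$ is a subgraph that is a subdivision of $J_h$ whose crown consists of players.

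**Lemma 4.1.** *If $G$ has a crowned $h$-wall with $h\ge3$, then $\operatorname{rtw}(G)\ge h/2$.*

*Proof.* Otherwise the crown has a split $(X,F)$ with $|X|<h/2$, by Lemma 3.3. For more than $h/2$ crown nodes, $X$ avoids the node and the three vertical paths below it. Also, $X$ avoids three of the $\lfloor(3h-1)/2\rfloor$ disjoint horizontal paths of the wall. Thus no two of these crown nodes can be separated in $G-X$ by two set nodes. They therefore lie in one component of $G-(X\cup F)$, a contradiction. ∎

**Lemma 4.2.** *For all $H_1\in\mathcal P_1$ and $H_2\in\mathcal P_2$ there is an $h$ such that every crowned $h$-wall contains $H_1$ or $H_2$.*

*Proof.* A drawing of a planar graph of maximum degree three can be traced in a sufficiently large wall, with paths as long as we wish. If the nodes of degree three land on nodes of the right kind, then the other nodes can be placed correctly as well, since kinds alternate along paths. Hence $H_1$ is contained in every large wall whose nodes of degree three are players.

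In a drawing of $H_2$, pull the players of degree three through the outer face to a line above the drawing, each with its three edges side by side. Tracing this drawing shows that $H_2$ is contained in every large crowned wall whose nodes of degree three outside the crown are set nodes.

Choose $m$ large and $h$ much larger. Suppose that in some $m\times m$ subwall all nodes of degree three are set nodes. Keep this subwall together with the vertical paths and crown nodes above it. This gives a large crowned wall of the second type, which contains $H_2$.

Otherwise every $m\times m$ subwall has a player of degree three. Choose a large coarse wall whose nodes of degree three are the centers of disjoint $10m\times10m$ subwalls. It can be chosen to meet each of these subwalls only in three paths, leading from the center to the middles of three different sides. The central $m\times m$ part has a player of degree three. No two nodes separate this player from the three entry points within the subwall. By Menger's theorem we can reroute the three paths so that they meet at the player. The resulting wall contains $H_1$. ∎

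**Lemma 4.3.** *For every $h$ there is a $t$ with the following property. Let $P$ be a set of $t$ players. Suppose that $G-P$ has a $3t\times3t$ grid minor whose top branch sets are partitioned into $t$ triples, one for each player of $P$, such that each player has a neighbor in all three branch sets of its triple. Then $G$ has a crowned $h$-wall.*

*Proof.* Contract the branch sets. Since $J_h$ has maximum degree three, it suffices to find a subdivision of it in the contracted graph with the crown in $P$.

Let $a_i<b_i<c_i$ be the positions of the three *feet* of $p_i\in P$ in the top row, numbered so that the $a_i$ increase. By Ramsey's theorem, for large $t$ we can keep $3h$ players such that the order of the six feet of $p_i$ and $p_j$ is the same for all $i<j$. Then each of the three sequences is monotone. Moreover, either the $a_i$ and $b_i$ alternate, or all $a_i$ precede all $b_i$. The same holds for the $b_i$ and $c_i$.

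We use the players $p_i$ with $i\equiv2\pmod 3$ as the crown, and distinguish four cases.

- *Both pairs of sequences alternate.* Then $c_1<b_2<a_3$, so $c_i<a_j$ for all $i<j$. The triples of feet already lie in disjoint intervals.
- *Only the $a_i$ and $b_i$ alternate.* Extend the edge $p_ic_i$ along the top row to $c_{i+1}$, and then through $p_{i+1}$ to $a_{i+1}$. The new feet are $a_i,b_i,a_{i+1}$.
- *Only the $b_i$ and $c_i$ alternate.* This is the mirror image of the previous case.
- *Neither pair alternates.* Extend $p_ic_i$ as before. Extend $p_ib_i$ along the top row to $b_{i-1}$, and then through $p_{i-1}$ to $a_{i-1}$. The new feet are $a_{i-1},a_i,a_{i+1}$.

In every case the paths meet only in crown nodes, and the triples of feet lie in disjoint intervals. The columns below the feet, together with segments of the lower rows, complete the subdivision. ∎

### 4.2 Graphs Without a Large Crowned Wall

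We show that every node set has a small split if there is no large crowned wall. For this we recall two results on tangles. A *tangle* of order $\theta$ declares one side of every separation of order less than $\theta$ to be *small*, such that no three small sides cover the graph and no small side contains all nodes.

**Theorem 4.4 (cf. [16, Section 12]).** *Given a tangle of order $\theta$, let $r(U)$ be the least order of a separation whose small side contains the node set $U$, or $\theta$ if there is none. Then $r$ is the rank function of a matroid.*

**Theorem 4.5 (cf. [15]).** *For every $g$ there is a $\theta$ with the following property. If $Z$ is an independent set of size $g$ in the matroid of a tangle of order at least $\theta$, then the graph has a $g\times g$ grid minor in which every branch set of the top row contains a node of $Z$.*

Fix $h$ and take $t$ from Lemma 4.3. Take $\theta>3t$ from Theorem 4.5 with $g=3t$, and put $c=t+3\theta+(3t)^3$.

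Let $S$ be a node set that has no $c$-split of the form $(X,\emptyset)$. Then for every $D$ with $|D|\le c$, exactly one component $K(D)$ of $G-D$ contains more than half of $S$. If $D\subseteq D'$, then $K(D')\subseteq K(D)$.

For a set $P$ of at most $t$ players, write $K_P(D)=K(P\cup D)$. We say that $D$ *cuts off* $U$ in $G-P$ if $U\cap K_P(D)=\emptyset$. For each separation of $G-P$ with a separator $D$ of size less than $\theta$, call the side that avoids $K_P(D)$ small. Any three small sides avoid $K_P(D_1\cup D_2\cup D_3)$, where the $D_i$ are their separators. So this is a tangle. Its rank $r_P(U)$ is the least size of a set that cuts off $U$, capped at $\theta$.

The next lemma is a version of an argument of Robertson and Seymour (cf. [18]). All sets and neighborhoods in it are taken in $G-P$.

**Lemma 4.6.** *Let $j\in\{0,1,2\}$ and $r_P(U)+j<3t$. There is a set $X$ with $|X|\le(3t)^{j+1}$ that cuts off the matroid closure of $U$ and has the following property. If $D$ cuts off $U$ and $|D|\le r_P(U)+j$, then $K_P(X\cup D')\subseteq K_P(D)$ for some $D'\subseteq D$ with $|D'|\le j$.*

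*Proof.* We use induction on $j$. Let $D_0$ be a set of size $r=r_P(U)$ that cuts off the closure of $U$, and put $K_0=K_P(D_0)$. By minimality, every $v\in D_0$ has a neighbor $u_v\in K_0$. This neighbor is outside the closure, so $r_P(U\cup\{u_v\})=r+1$.

Let $X$ consist of $D_0$ and, if $j\ge1$, of the sets given by induction for $j-1$ and $U\cup\{u_v\}$, for all $v\in D_0$. For $j=0$ we have $|X|=r<3t$. For $j\ge1$ we have $|X|\le r+r(3t)^j\le(3t)^{j+1}$.

Given $D$, put $K=K_P(D)$, $K_1=K_P(D\cup D_0)$ and $D_1=\partial K_1\subseteq D\cup D_0$. Then $K_1=K_P(D_1)$ is a component of $K\cap K_0$. The set $K\cup K_0$ is connected, contains more than half of $S$ and avoids $U$. So it has at least $r$ neighbors. By the submodularity of $|\partial(\cdot)|$,
$$|D_1|\le|\partial(K\cap K_0)|\le|\partial K|+|\partial K_0|-|\partial(K\cup K_0)|\le|D|\le r+j.$$

If $D_0\subseteq D_1$, we take $D'=D_1\setminus D_0$. Otherwise pick $v\in D_0\setminus D_1$. This node is neither in $K_1$ nor adjacent to it, so $D_1$ cuts off $U\cup\{u_v\}$. In particular $j\ge1$. Induction gives $D''\subseteq D_1$ with $|D''|\le j-1$ and $K_P(X\cup D'')\subseteq K_1\subseteq K$. We take $D'=D''\setminus D_0$. ∎

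**Lemma 4.7.** *If $G$ has no crowned $h$-wall, then $\operatorname{rtw}(G)\le3c+6$.*

*Proof.* By Lemma 3.4 it suffices to find a $c$-split of a set $S$ as above.

Call $(P,Z)$ a *system* if $P$ is a set of at most $t$ players, $Z$ is a disjoint union of one triple of neighbors for each of them, and $r_P(Z)=|Z|$. The pair $(\emptyset,\emptyset)$ is a system. Take one with $|P|$ maximum. By Theorem 4.5 and Lemma 4.3 we have $|P|<t$. Let $X$ be given by Lemma 4.6 for $U=Z$ and $j=2$.

We claim that for every player $p\notin P\cup X$ there is a set $D'$ with
$$|D'|\le2,\qquad p\notin D',\qquad p\notin K_P(X\cup D').\tag{3}$$

Put $P'=P\cup\{p\}$. If $r_{P'}(Z)<|Z|$, then adding $p$ to a smallest set that cuts off $Z$ in $G-P'$ shows $r_P(Z\cup\{p\})\le|Z|$. So $p$ is in the closure of $Z$, and $D'=\emptyset$ works.

Otherwise $Z$ is independent for $r_{P'}$. By the maximality of $P$, it cannot be extended by three neighbors of $p$ to an independent set. Hence some set $D$ with $p\notin D$ and $|D|\le|Z|+2$ cuts off $Z\cup\partial\{p\}$ in $G-P'$. As $p$ has no neighbor in $K_{P'}(D)$, we have $K_P(D)=K_{P'}(D)$. So $D$ cuts off $Z\cup\{p\}$ in $G-P$, and Lemma 4.6 gives (3).

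Now let $Y$ be a central bag of a Tutte decomposition of $G-(P\cup X)$. Since $(P\cup X\cup Y,\emptyset)$ is not a $c$-split, we have $|Y|>3$. So $Y$ is inseparable.

Suppose that $Y$ contains a player $p$, and take $D'$ from (3). After the deletion of $P\cup X\cup D'$, the set $Y\setminus D'$ lies in the component of $p$. So $K_P(X\cup D')$ avoids $Y$, which is impossible because $Y$ is central. Therefore $Y$ consists of set nodes, and $(P\cup X,Y)$ is a $c$-split. ∎

We can now put the results together.

*Proof of Theorem 2.4.* Both $\mathcal P_1$ and $\mathcal P_2$ include crowned $h$-walls for every $h$. By Lemma 4.1, both have unbounded relaxed tree-width.

Conversely, suppose that the closed class $\mathcal G$ misses some $H_1\in\mathcal P_1$ and some $H_2\in\mathcal P_2$. By Lemma 4.2 there is an $h$ such that no member of $\mathcal G$ has a crowned $h$-wall. Lemma 4.7 bounds the relaxed tree-width, and Theorem 2.3 gives a polynomial algorithm.

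If $\mathcal P_2\subseteq\mathcal G$, hardness follows from Theorem 3.9. If $\mathcal P_1\subseteq\mathcal G$, we use the Maximum Independent Set Problem on planar graphs of maximum degree three, which is NP-hard (cf. [10]). The reduction of [11, Theorem 2.3] turns nodes into reward singletons and edges into penalty sets, all of weight one. The resulting connection graphs lie in $\mathcal P_1$. A polynomial algorithm would thus give P = NP, and hence FPT = W[1]. ∎

## 5 Conclusion

We extended the tree-width theorem of [11] to arbitrary reward sets and bounded relaxed tree-width. Unless FPT = W[1], this covers every closed class of connection graphs on which the RPSP is polynomial. The algorithm never uses that all members of a set satisfy it in the same way. Hence the same dichotomy holds for MaxSAT with nonnegative weights, where the connection graph is the incidence graph without the unit clauses.

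Three questions remain open.

1. The exponent in Theorem 2.3 grows with $k$. Is the RPSP fixed-parameter tractable in the relaxed tree-width?
2. The reduction for $\mathcal P_2$ is a parameterized one. Is the RPSP NP-hard on this class?
3. Our classification does not extend to classes closed only under subgraphs, where the parity of cycles matters. Which of these classes are tractable for sets of arbitrary size?
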